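# A short proof of local 1.5-Q-superlinear convergence of an exterior-point method with a smooth constraint transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Griva and Polyak that the exterior-point method (EPM) converges locally with 1.5-Q-superlinear rate. We assume the standard second-order optimality conditions, Lipschitz continuous Hessians, and the condition $\psi'(t)-1-t\psi''(t)=O(t^2)$ on the constraint transformation $\psi$. The last condition follows from the bound on $\psi'''$ that the original proof uses without listing it as a hypothesis. We show that it is necessary for the rate estimate to hold for all such problems.

**Keywords** Nonlinear rescaling · Augmented Lagrangian · Primal–dual method · Perturbed Newton method

## 1 Introduction

The exterior-point method (EPM) of Griva and Polyak [4] comes from a multipliers method that treats inequalities by nonlinear rescaling [8,12] and equations by the augmented Lagrangian [5,13]. Each step computes a scaling parameter from a merit function and solves one linear system. The main result of [4], Theorem 2 there, says that near a solution satisfying the standard second-order optimality conditions, with Lipschitz continuous Hessians, one step reduces an error $\varepsilon$ to $O(\varepsilon^{3/2})$. The same rate was obtained earlier for convex problems with inequality constraints [3]. For related methods see [9,10] and the monograph [11].

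The proof in [4], which is the only proof of this theorem known to us, has three parts. Solvability of the linear system is derived from a Debreu-type lemma. An error bound is established for the merit function. Finally, the passive multipliers are estimated separately, and the rest of the step is compared with a Newton step for the Lagrange system of the active constraints, whose quadratic convergence is quoted.

We keep the passive multipliers in the system, by adding the equations $\lambda_i=0$ for the passive constraints to the Lagrange system. After each row is divided by a suitable number, the whole EPM matrix is within $O(\varepsilon^{1/2})$ of one fixed nonsingular matrix. This matrix yields the solvability, the error bound and the rate. The proof needs no Debreu lemma, no a priori bound on the step, no second Newton direction and no convergence theorem for Newton's method.

The link with the Lagrange system, the scaling of the rows, and the use of the decay of $\psi'$ and $\psi''$ for passive constraints are taken from [4]. The enlarged system is locally the familiar "min" form of the optimality conditions, whose residual is a standard measure of the error (see [2,7]). Our last step is the classical argument for perturbed Newton methods (see [1,6,7]). The simplification comes from combining these ideas, and no result of the cited works is used in the proofs.

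One hypothesis needs comment. In [4] the transformation $\psi$ is only declared to be twice continuously differentiable, but the proof uses a bound on $\psi'''$ near zero, between formulas (63) and (64). We replace this bound by the weaker condition (7) below, and show that the theorem is false for every $\psi$ that violates (7). Thus our proof covers exactly those transformations for which the theorem is true.

Sections 2 and 3 contain the assumptions on the problem and on $\psi$. In Sect. 4 we recall the EPM and prove the theorem. Section 5, which is not needed for that proof, shows that neither condition (7) nor the exponent can be improved.

## 2 The problem and basic assumptions

Let $f,c_i,g_j:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and let $x^*$ solve the problem

$$\min\{f(x)\mid c_i(x)\ge 0,\ i=1,\dots,p;\quad g_j(x)=0,\ j=1,\dots,q\}.$$

For $z=(x,\lambda,v)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^q$ the Lagrangian is $L(z)=f(x)-\lambda^Tc(x)-v^Tg(x)$. We number the inequalities so that $c_i(x^*)=0$ for $i\le r$ (active constraints) and $c_i(x^*)>0$ for $i>r$ (passive constraints). The subscripts $(r)$ and $(p-r)$ mark the corresponding parts of a vector. The Jacobians are $\nabla c$ and $\nabla g$, and $\nabla c_i$ is the $i$th row of $\nabla c$. We use the $l_\infty$ vector norm and the induced matrix norm.

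The *standard second-order optimality conditions* at $z^*=(x^*,\lambda^*,v^*)$ are

$$\nabla_xL(z^*)=0,\qquad \lambda_i^*>0\quad(i\le r),\qquad \lambda_i^*=0\quad(i>r),\tag{1}$$

$$\operatorname{rank}\begin{pmatrix}\nabla c_{(r)}(x^*)\\ \nabla g(x^*)\end{pmatrix}=r+q,\tag{2}$$

$$\xi^T\nabla^2_{xx}L(z^*)\xi>0\quad\text{for all }\xi\ne0\text{ with }\nabla c_{(r)}(x^*)\xi=0,\ \nabla g(x^*)\xi=0.\tag{3}$$

As in [4], we also assume that

$$\nabla^2f,\ \nabla^2c_i,\ \nabla^2g_j\ \text{ are Lipschitz continuous near }x^*.\tag{4}$$

Throughout, $\varepsilon=\|z-z^*\|$. We write $A=O(B)$ if $\|A\|\le KB$ for all $z\ne z^*$ close enough to $z^*$, with $K$ independent of $z$. For nonnegative quantities, $A\asymp B$ means that $A=O(B)$ and $B=O(A)$.

Define

$$F(z)=\begin{bmatrix}\nabla_xL(z)\\ c_{(r)}(x)\\ \lambda_{(p-r)}\\ g(x)\end{bmatrix},\qquad\text{so that}\qquad
F'(z)=\begin{bmatrix}\nabla^2_{xx}L&-\nabla c_{(r)}^T&-\nabla c_{(p-r)}^T&-\nabla g^T\\ \nabla c_{(r)}&0&0&0\\ 0&0&I_{p-r}&0\\ \nabla g&0&0&0\end{bmatrix},\tag{5}$$

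and put $J=F'(z^*)$. We have $F(z^*)=0$, and $F'$ is Lipschitz continuous near $z^*$ by (4). Therefore

$$F'(z)=J+O(\varepsilon),\qquad F(z)=J(z-z^*)+O(\varepsilon^2).\tag{6}$$

The following fact is classical.

**Lemma 1** *Under conditions (1)–(3) the matrix $J$ is nonsingular.*

*Proof* Let $Ju=0$, where $u=(\xi,\alpha,\beta,\gamma)$. The last three block rows give $\nabla c_{(r)}(x^*)\xi=0$, $\beta=0$ and $\nabla g(x^*)\xi=0$. Multiplying the first block row by $\xi^T$ gives $\xi^T\nabla^2_{xx}L(z^*)\xi=0$, so $\xi=0$ by (3). The first block row and (2) now give $\alpha=0$ and $\gamma=0$. □

## 3 Constraint transformations

The class $\Psi$ of [4] consists of the twice continuously differentiable functions $\psi:(\tau,\infty)\to\mathbb R$, where $-\infty\le\tau<0$, such that

1. $\psi(0)=0$ and $\psi'(0)=1$;
2. $\psi'(t)>0$ and $\psi''(t)<0$ for all $t$;
3. $\psi'(t)\le a(t+1)^{-1}$ and $-\psi''(t)\le b(t+1)^{-2}$ for $t\ge0$, with some $a,b>0$.

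The smoothness condition that we need is

$$\rho(t):=\psi'(t)-1-t\psi''(t)=O(t^2)\quad\text{as }t\to0.\tag{7}$$

Since $\rho(t)=\int_0^t(\psi''(s)-\psi''(t))\,ds$, condition (7) holds if $\psi''$ is Lipschitz continuous near zero, and in particular if $\psi'''$ exists and is bounded there. Examples are $\ln(1+t)$, $t/(1+t)$ and $1-e^{-t}$.

## 4 Exterior-point method and its rate of convergence

The EPM linearizes the primal–dual system

$$\nabla_xL(\hat x,\hat\lambda,\hat v)=0,\qquad \hat\lambda_i=\lambda_i\psi'(kc_i(\hat x)),\qquad \hat v=v-kg(\hat x)$$

at the current point $z$. The scaling parameter $k$ is determined by the merit function

$$\nu(z)=\max\Big\{\|\nabla_xL(z)\|,\ \|g(x)\|,\ \sum_{i=1}^p|\lambda_i||c_i(x)|,\ -\min_i c_i(x),\ -\min_i\lambda_i\Big\}.\tag{8}$$

If $\nu(z)=0$, the method stops and we put $\hat z=z$. Otherwise, one step (formulas (25)–(27) of [4], written by rows) is as follows.

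1. Set $k=\nu(z)^{-1/2}$, and set $t_i=kc_i(x)$ and $d_i=-k\lambda_i\psi''(t_i)$ for $i=1,\dots,p$.

2. Find $\Delta z=(\Delta x,\Delta\lambda,\Delta v)$ from

$$\nabla^2_{xx}L(z)\Delta x-\nabla c(x)^T\Delta\lambda-\nabla g(x)^T\Delta v=-\nabla_xL(z),\tag{9}$$

$$d_i\nabla c_i(x)\Delta x+\Delta\lambda_i=\lambda_i(\psi'(t_i)-1),\qquad i=1,\dots,p,\tag{10}$$

$$k\nabla g(x)\Delta x+\Delta v=-kg(x).\tag{11}$$

3. Set $\hat z=z+\Delta z$.

We first determine the size of $k$.

**Lemma 2** *Under conditions (1)–(4) we have $\nu(z)\asymp\varepsilon$, and hence $k\asymp\varepsilon^{-1/2}$.*

*Proof* In each pair $(c_i(x),\lambda_i)$, one member is a component of $F(z)$. The other stays between two positive constants for $z$ near $z^*$. Hence the sum in (8) is $\asymp\|(c_{(r)}(x),\lambda_{(p-r)})\|$, and the last two terms of (8) do not exceed $\|F(z)\|$. The first two terms are the norms of the remaining blocks of $F(z)$. Thus $\nu(z)\asymp\|F(z)\|$. Finally, $\|F(z)\|\asymp\varepsilon$ by (6) and Lemma 1. □

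We can now prove the main result.

**Theorem 1** *Let conditions (1)–(4) hold, and let $\psi\in\Psi$ satisfy (7). Then there are $\varepsilon_0>0$ and $C>0$, depending only on the problem and on $\psi$, such that for every $z$ with $\|z-z^*\|\le\varepsilon_0$ the EPM step is well defined and*

$$\|\hat z-z^*\|\le C\|z-z^*\|^{3/2}.\tag{12}$$

*Proof* Since $\nu(z^*)=0$, we may assume $z\ne z^*$. By Lemma 2, $k\asymp\varepsilon^{-1/2}$. We compare (9)–(11), row by row, with the system $F'(z)\Delta z=-F(z)$. The block (9) is the same in both.

*Active constraints* ($i\le r$). Here $c_i(x)=O(\varepsilon)$, so $t_i=O(\varepsilon^{1/2})$. Thus $t_i$ lies in the domain of $\psi$, and $\rho(t_i)=O(\varepsilon)$ by (7). Also $d_i\asymp k$, because $\lambda_i^*>0$ and $\psi''(0)<0$. By the definition of $\rho$, the right-hand side of (10) equals $-d_ic_i(x)+\lambda_i\rho(t_i)$. Division by $d_i$ gives

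$$\nabla c_i(x)\Delta x+\underbrace{d_i^{-1}}_{O(\varepsilon^{1/2})}\Delta\lambda_i=-c_i(x)+\underbrace{d_i^{-1}\lambda_i\rho(t_i)}_{O(\varepsilon^{3/2})}.\tag{13}$$

*Passive constraints* ($i>r$). Here $|\lambda_i|\le\varepsilon$, $t_i>0$ and $t_i\asymp k$. By property 3, both $\psi'(t_i)$ and $k\psi''(t_i)$ are $O(k^{-1})=O(\varepsilon^{1/2})$. So (10) reads

$$\Delta\lambda_i+\underbrace{d_i\nabla c_i(x)}_{O(\varepsilon^{3/2})}\Delta x=-\lambda_i+\underbrace{\lambda_i\psi'(t_i)}_{O(\varepsilon^{3/2})}.\tag{14}$$

*Equations.* Division of (11) by $k$ gives

$$\nabla g(x)\Delta x+\underbrace{k^{-1}}_{O(\varepsilon^{1/2})}\Delta v=-g(x).\tag{15}$$

Without the terms marked by braces, (9) and (13)–(15) are exactly $F'(z)\Delta z=-F(z)$. By (6), the system (9)–(11) is therefore equivalent to

$$(J+E)\Delta z=-J(z-z^*)+e,\qquad E=O(\varepsilon^{1/2}),\quad e=O(\varepsilon^{3/2}),\tag{16}$$

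where the matrix $E$ and the vector $e$ depend only on $z$.

By Lemma 1 and the continuity of matrix inversion, for small $\varepsilon$ the matrix $J+E$ is nonsingular and $(J+E)^{-1}=O(1)$. So the step is well defined. Adding $(J+E)(z-z^*)$ to both sides of (16), we obtain

$$\hat z-z^*=(J+E)^{-1}\big(E(z-z^*)+e\big)=O(\varepsilon^{3/2}).\qquad\square$$

*Remark 1* The proof imposes no sign condition on the passive multipliers. If $\varepsilon_0$ is reduced so that $C\varepsilon_0^{1/2}\le1/2$, each step at least halves the error. The iterates then stay in the ball $\|z-z^*\|\le\varepsilon_0$, converge to $z^*$, and satisfy (12) at every step.

*Remark 2* Condition (7) was used only for the last term of (13). Every $\psi\in\Psi$ satisfies $\rho(t)=o(|t|)$, by the continuity of $\psi''$. Without (7), the same proof therefore gives $e=o(\varepsilon)$ and $\|\hat z-z^*\|=o(\|z-z^*\|)$, that is, local Q-superlinear convergence.

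## 5 Sharpness of the result

Consider the problem

$$\min\{x_1+\tfrac12x_2^2\mid x_1\ge0\}.\tag{17}$$

It satisfies (1)–(4) with $x^*=(0,0)$ and $\lambda^*=1$.

**Theorem 2** *Let $\psi\in\Psi$. For problem (17), estimate (12) holds near $z^*$ with some constant $C$ if and only if $\psi$ satisfies (7).*

*Proof* Sufficiency follows from Theorem 1. For necessity, take $z=(x_1,x_2,\lambda)=(t|t|,0,1)$ with $t\neq0$ small. Then $\nabla_xL(z)=0$ and $\nu(z)=\varepsilon=t^2$, so $k=1/|t|$ and $kx_1=t$. Equation (9) gives $\Delta\lambda=\Delta x_2=0$, and (13) gives $\hat x_1=-|t|\rho(t)/\psi''(t)$. Hence

$$\frac{\|\hat z-z^*\|}{\|z-z^*\|^{3/2}}=\frac{|\rho(t)|}{t^2\,|\psi''(t)|}.\tag{18}$$

Since $\psi''$ is bounded near zero, boundedness of this ratio as $t\to0$ implies (7). □

*Remark 3* Condition (7) does not follow from $\psi\in\Psi$. Let

$$\psi(t)=\int_0^t\exp\big(-s-s|s|^{1/2}\big)\,ds.$$

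Then $\psi''(t)=-(1+\tfrac32|t|^{1/2})\psi'(t)$ is continuous and negative, and both derivatives decay at least exponentially as $t\to+\infty$. So $\psi\in\Psi$. However, $\rho(t)=\tfrac12t|t|^{1/2}+O(t^2)$, and at the points used above (18) gives $\|\hat z-z^*\|=(\tfrac12+o(1))\|z-z^*\|^{5/4}$.

*Remark 4* The exponent $3/2$ in Theorem 1 cannot be increased. For $\psi(t)=\ln(1+t)$ we have $\rho(t)=t^2\psi''(t)$. On problem (17), the EPM then maps $(x_1,0,1)$ with $0<|x_1|<1$ to $(-|x_1|^{3/2},0,1)$. Thus (12) holds with equality and $C=1$ along the whole sequence.

## 6 Concluding remarks

Near a solution satisfying (1)–(4), and for $\psi\in\Psi$ satisfying (7), the EPM is a perturbed Newton method for the square system $F(z)=0$. The perturbation is $O(\varepsilon^{1/2})$ in the matrix and $O(\varepsilon^{3/2})$ in the right-hand side, which accounts for the rate. The map $F$ depends on the active set, but it appears only in the analysis.

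The argument is local. It uses strict complementarity in Lemma 2 and in the active rows (13), and linear independence of the active gradients in Lemma 1. Degenerate solutions and global convergence require a different analysis.
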